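\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Flow Matching for Quasi-Monte Carlo Integration\\
on Piecewise Smooth Domains: A Convexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

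\begin{abstract}
Flow matching is known to preserve the $O(n^{-1+\varepsilon})$ root-mean-square error of scrambled nets for smooth problems when the velocity field has bounded derivatives and the number of Euler steps is fixed. However, the field that training aims at is singular whenever the target has bounded support. We study this exact field, with a Gaussian source, for targets with a smooth positive density on a compact piecewise smooth domain. If the domain is convex, for instance a convex polytope, every derivative of the transport map grows at most like $e^{C|z|}$. This bound holds through the singular time, and uniformly over Euler grids whose steps cover at most half of the remaining time. For smooth integrands it gives Owen's boundary growth condition and the $O(n^{-1+\varepsilon})$ rate, also after any isometric embedding of the target. In the original dimension, an unbiased importance sampling estimator attains this rate with $O(\log n)$ Euler steps. Conversely, the growth condition fails for every target with compact nonconvex support. After a suitable embedding of such a target in $\R^D$, with $D$ arbitrarily large, transported scrambled $(0,m,D)$-nets estimate its mean with error at least $c_Dn^{-1/2-A/D}$, where $A$ does not depend on $D$. Within the piecewise smooth class, convexity therefore decides whether the worst-case exponent stays at least $1$ or falls to the Monte Carlo value $1/2$ as the ambient dimension grows. Multiplicative constants depend on the target and the dimension.
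\end{abstract}

\section{Introduction}

Randomized quasi-Monte Carlo (RQMC) integrates regular functions on the unit cube with a root-mean-square error (RMSE) of order $n^{-1+\varepsilon}$, compared with $n^{-1/2}$ for Monte Carlo \cite{Nied,Owen97}. To compute $\mu=\E_{X\sim\pi}[f(X)]$ for a non-uniform law $\pi$, one sends the points through a transport map. The gain then depends on the mixed derivatives of this map. Constrained targets are especially delicate. Several standard maps onto the simplex and the sphere lack the required regularity \cite{BasuOwen}, and imposing the constraint by an indicator leads to general error bounds close to $n^{-1/2}$ \cite{HeWang}.

Generative flows construct transport maps without a hand-made parametrization, and they have been combined with RQMC in \cite{Andral,LiuTQMC}. For flow matching (FM) \cite{Lipman,Rectified}, Zeng and Chen \cite{ZengChen} verified Owen's boundary growth condition \cite{Owen06} for an importance sampling estimator with a logistic source. Chen and Yu \cite{ChenYu} treated a Gaussian source. Both works assume a target density that is smooth on all of $\R^d$, a field that is bounded together with its derivatives, and a fixed number of Euler steps. Both leave open the treatment of singular fields and the dependence on the number of steps. Their hypotheses hold for the zero field. For a compactly supported target they fail for the minimizer of the FM loss, so they do not say whether the RQMC rate survives successful training.

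With a Gaussian source, the minimizer generates the heat flow map of Kim and Milman \cite{KimMilman}. This map is Lipschitz for broad classes of targets with convex support \cite{MS,Steph26}, but the growth condition involves derivatives up to order $d$. The closest higher-order result known to us is due to St\'ephanovitch \cite{Steph24}. It covers smooth perturbations of the Gaussian, and densities on a ball that vanish to infinite order at the boundary. For a density with a jump, the field develops a boundary layer in which its $j$th derivative has size $(1-t)^{-j}$. Near edges and corners several such layers interact.

We show that convexity of the support governs the effect of this singularity. The role of convexity is reminiscent of Caffarelli's theory of optimal transport \cite{Caff}, although the proofs are unrelated. All our results concern the exact field with a Gaussian source.

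First, let $\pi$ have a smooth positive density on a compact, convex, piecewise smooth domain. We prove that all derivatives of the terminal map grow at most exponentially (Theorem~\ref{thm:growth}). The same bounds hold for the Euler scheme on every grid whose steps cover at most half of the remaining time, with constants independent of the grid. For smooth $f$, the equally weighted estimator then has RMSE at most $Cn^{-1}e^{C\sqrt{\log n}}$, in any ambient dimension (Theorem~\ref{thm:qmc}). Second, for the same targets, the unbiased estimator of \cite{ZengChen,ChenYu} has RMSE $O(n^{-1+\varepsilon})$ with only $O(\log n)$ steps on a geometric grid (Theorem~\ref{thm:is}). Third, for every target with compact nonconvex support, with no regularity assumed, the growth condition fails. Moreover, replicating the coordinates of the target drives the actual error exponent of scrambled $(0,m,D)$-nets down to $1/2$ (Theorem~\ref{thm:lower}). Together these results give an equivalence within the piecewise smooth class (Corollary~\ref{cor:main}).

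The upper bounds rest on one observation. Measure the signed distance from a trajectory to a facet in units of the current noise level. This distance increases at a speed that dominates the rate at which the flow stretches it. For a trajectory started at $z$, it only has to increase by $O(1+|z|)$ before the facet stops acting. The total stretching is therefore $e^{O(1+|z|)}$, even though the trajectory can stay in the boundary layer until $1-t$ is as small as $e^{-c|z|^2}$.

Section~\ref{sec:back} collects background, and Section~\ref{sec:maps} defines the maps and estimators. Section~\ref{sec:general} gives two general tools. Sections~\ref{sec:convex} and~\ref{sec:nonconvex} treat convex and nonconvex supports, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

We write $\gamma$ for the standard Gaussian measure, $\phi$ for its density, and $G:(0,1)^d\to\R^d$ for the componentwise Gaussian quantile map. The $j$th derivative tensor is $\nabla^j$, and $1{:}d=\{1,\dots,d\}$. Positive constants $c,C$ may change from line to line. They may depend on the target, the integrand, the dimension, the order of differentiation and the net parameters $b,q$ below. They never depend on the sample size, the time grid or the starting point of a trajectory.

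\subsection{Randomized quasi-Monte Carlo}

A $(q,m,d)$-net in base $b$ has $n=b^m$ points in $[0,1)^d$, with exactly $b^q$ of them in each $b$-adic box of volume $b^{q-m}$. We keep $b,q$ fixed and take $m\ge1$. Sobol' nets are examples, and Faure nets have $q=0$ for every $m$ and every prime $b\ge d$ \cite{Nied}. Throughout, $u_1,\dots,u_n$ is such a net after nested uniform scrambling \cite{Owen95}. Each $u_i$ is uniform, and the points almost surely form a net with the same parameters. The Koksma--Hlawka inequality \cite{Nied} gives
\begin{equation}\label{eq:KH}
\Big|\frac1n\sum_{i=1}^n g(u_i)-\int g\Big|\le C\,V_{\rm HK}(g)\,\frac{(\log n)^{d-1}}{n},
\end{equation}
where $V_{\rm HK}$ is the Hardy--Krause variation.

Let $E_{j,\ell}$ average the $j$th variable over $b$-adic intervals of length $b^{-\ell}$. A function $g\in L^2$ is the orthogonal sum of its mean and the components
\[
g_{\fu,\kappa}=\prod_{j\in\fu}(E_{j,\kappa_j+1}-E_{j,\kappa_j})\prod_{j\notin\fu}E_{j,0}\,g,
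\qquad \emptyset\ne\fu\subseteq1{:}d,\quad\kappa\in\mathbb N_0^{\fu}.
\]
Owen \cite{Owen97} proved that the variance of the sample mean is $n^{-1}\sum\Gamma_{\fu,\kappa}\|g_{\fu,\kappa}\|_2^2$ with $\Gamma_{\fu,\kappa}\ge0$. If $q=0$, then $\Gamma_{\fu,\kappa}=1$ whenever $|\kappa|=\sum_j\kappa_j\ge m$. Hence, for $q=0$,
\begin{equation}\label{eq:gain}
\Var\Big(\frac1n\sum_{i=1}^n g(u_i)\Big)\ge\frac1n\sum_{\fu}\sum_{|\kappa|\ge m}\|g_{\fu,\kappa}\|_2^2 .
\end{equation}

\subsection{Growth condition}

A function $g$ on $(0,1)^d$ satisfies the \emph{boundary growth condition} \cite{Owen06,ZengChen} if for every $B>0$ there is $C_B$ such that
\begin{equation}\label{eq:owen}
|\partial^{\fu}g(u)|\le C_B\prod_{j=1}^d\min(u_j,1-u_j)^{-B-\mathbf 1_{\{j\in\fu\}}},\qquad \fu\subseteq1{:}d .
\end{equation}
Here $\partial^\fu$ differentiates once in each variable of $\fu$. For $z=G(u)$ we have $\partial z_j/\partial u_j=1/\phi(z_j)$ and
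\begin{equation}\label{eq:mills}
c\,\phi(z_j)/(1+|z_j|)\le\min(u_j,1-u_j)\le C\phi(z_j).
\end{equation}
Thus $g=H\circ G$ satisfies \eqref{eq:owen} exactly when $|\partial^\fu H(z)|\le C_Be^{B|z|^2}$ for all $\fu$ and all $B>0$.

\subsection{Flow matching}

Let $\pi$ be a probability measure with compact support $K\subset\R^d$. Take independent $X\sim\pi$ and $Z\sim\gamma$, and set $X_t=tX+(1-t)Z$. The loss $\int_0^1\E|\boldsymbol v(X_t,t)-(X-Z)|^2dt$ is minimized by the \emph{exact field} \cite{Lipman,Rectified}
\begin{equation}\label{eq:field}
\boldsymbol v(x,t)=\frac{\E[X\mid X_t=x]-x}{1-t}.
\end{equation}
This field blows up as $t\to1$, for example at every point outside the convex hull of $K$. We denote its flow by $\Psi(z,t)$, with $\Psi(z,0)=z$.

\section{Transport maps for RQMC with exact flow matching}\label{sec:maps}

The facts about the flow in this section are standard; see \cite{Wan} for the flow and \cite{CEP} for the existence of the terminal map. Put $s=t/(1-t)$ and $y=(1+s)x$. The density of $sX+Z$ is $p_s(y)=\E\phi(y-sX)$. Let $\E_{s,y}$ denote expectation when $X$ has the posterior law $\phi(y-sx)\pi(dx)/p_s(y)$, and define
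\[
\zeta=sX-y,\qquad M_s(y)=\E_{s,y}X,\qquad F_s(y)=\E_{s,y}\zeta,\qquad\Sigma_s(y)=\Cov_{s,y}\zeta .
\]
The tensor $\nabla^jM_s$ is $s^j$ times the posterior cumulant of $X$ of order $j+1$. In particular $\nabla M_s$ is symmetric and positive semidefinite, and $\nabla F_s=\Sigma_s-\Id$.

The rescaled flow $Y_s(z)=(1+s)\Psi(z,t)$ solves $\partial_sY_s=M_s(Y_s)$. It is a diffeomorphism of $\R^d$, and it does not decrease distances because $M_s$ is monotone. Since $\partial_sp_s+\operatorname{div}(p_sM_s)=0$, it pushes $\gamma$ to $p_s$. Moreover,
\begin{equation}\label{eq:speed}
\partial_s(Y_s/s)=s^{-2}F_s(Y_s),\qquad F_s(y)=-\E[Z\mid sX+Z=y].
\end{equation}
The $\gamma$-mean of $|F_s(Y_s)|$ is at most $\sqrt d$. Hence the \emph{terminal map} $T=\lim_{s\to\infty}Y_s/s=\lim_{t\to1}\Psi(\cdot,t)$ exists almost everywhere and pushes $\gamma$ to $\pi$. It defines the unbiased FM-QMC estimator
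\begin{equation}\label{eq:fmqmc}
\hat\mu_n=\frac1n\sum_{i=1}^nf\big(T(G(u_i))\big).
\end{equation}

\paragraph{Embeddings.}
Let $Q:\R^d\to\R^D$ be a linear isometry. The posterior mean for the target $Q_\#\pi$ is $QM_s(Q^\top y)$. Its terminal map is therefore
\begin{equation}\label{eq:embed}
T^Q(z)=Q\,T(Q^\top z),\qquad z\in\R^D.
\end{equation}
For this target, \eqref{eq:fmqmc} is formed with $T^Q$ and a $D$-dimensional net.

\paragraph{Euler discretization.}
A grid $0=t_0<\dots<t_N<1$ is \emph{admissible} if $t_{k+1}-t_k\le(1-t_k)/2$, or equivalently $s_{k+1}-s_k\le1+s_k$. Uniform grids stopped one step before $t=1$ are admissible. Let $x_k(z)$ be the Euler iterates for \eqref{eq:field} started at $z$. Then $y_k=(1+s_k)x_k$ satisfies
\begin{equation}\label{eq:euler}
y_{k+1}=y_k+(s_{k+1}-s_k)M_{s_k}(y_k),\qquad y_0=z .
\end{equation}
One further Euler step from $t_k$ to $t=1$ returns $M_{s_k}(y_k)$.

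Each step in \eqref{eq:euler} is the gradient of a smooth strongly convex function, so $x_N$ is a diffeomorphism of $\R^d$. If $\pi$ has a density, also written $\pi$, a change of variables shows that the FM-ISQMC estimator of \cite{ZengChen,ChenYu},
\begin{equation}\label{eq:is}
\hat I_n=\frac1n\sum_{i=1}^n\big(W\cdot f\circ x_N\big)(G(u_i)),\qquad W(z)=\frac{\pi(x_N(z))\det\nabla x_N(z)}{\phi(z)},
\end{equation}
is unbiased.

\section{Convergence analysis for general transport maps}\label{sec:general}

Our integrands may depend on $n$ and may jump far in the tails. We therefore need an error bound that uses derivatives only on a ball. Truncation arguments of this kind appear in \cite{Owen06,OWH}.

\begin{proposition}[Error bound from local smoothness]\label{prop:trunc}
Let $R\ge1$ and $H\in L^2(\gamma)$. Suppose that $H$ is $C^d$ near the ball $\{|z|\le2R\}$ and that $|\nabla^jH|\le\Lambda$ on this ball for $0\le j\le d$. Then $n^{-1}\sum_iH(G(u_i))$ estimates $\int H\,d\gamma$ with RMSE at most
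\[
C\Lambda R^dn^{-1}(\log n)^{d-1}+\|H\mathbf 1_{\{|z|>R\}}\|_{L^2(\gamma)},
\]
where $C$ depends only on $d,b,q$.
\end{proposition}

\begin{proof}
Let $0\le\eta\le1$ be smooth, equal to $1$ for $|z|\le R$ and to $0$ for $|z|\ge2R$, with derivatives bounded independently of $R$. The function $(\eta H)\circ G$ vanishes near the boundary of the cube. Its Hardy--Krause variation is thus $\int|\partial^{1:d}(\eta H)|\,dz\le C\Lambda R^d$, and \eqref{eq:KH} applies. The sample mean of $((1-\eta)H)\circ G$ is unbiased, and its standard deviation is at most that of a single term.
\end{proof}

The second tool controls long compositions. It allows a different norm at every step.

\begin{lemma}[Composition]\label{lem:comp}
Let $j\ge1$ and $\Lambda\ge2$. Let $w_{k+1}=S_k\circ w_k$ for $k\ge k_0$, where all maps are smooth and $w_k$ takes values in $(\R^d,\|\cdot\|_k)$. Fix $z$, and suppose that in the induced operator norms
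\[
\|\nabla^lw_{k_0}(z)\|\le\Lambda\ \ (1\le l\le j),\qquad\|\nabla S_k(w_k(z))\|\le1+\epsilon_k,\qquad\|\nabla^lS_k(w_k(z))\|\le\Lambda_k\ \ (2\le l\le j),
\]
where $\epsilon_k\ge0$, $\sum\epsilon_k\le\log\Lambda$ and $\sum\Lambda_k\le\Lambda$. Then $\|\nabla^lw_k(z)\|\le\Lambda^{C_j}$ for all $k$ and $1\le l\le j$, with $C_j$ depending only on $j$.
\end{lemma}

\begin{proof}
First derivatives are bounded by $\Lambda^2$. Suppose that the derivatives of order less than $l$ are bounded by $B\ge1$ for all $k$. The Fa\`a di Bruno formula gives $\|\nabla^lw_{k+1}\|\le(1+\epsilon_k)\|\nabla^lw_k\|+C_l\Lambda_kB^l$. Summing gives $\|\nabla^lw_k\|\le\Lambda^2(1+C_lB^l)$, and induction on $l$ finishes the proof.
\end{proof}

\section{Growth condition verification for convex supports}\label{sec:convex}

\subsection{Setup and definitions}

\begin{assumption}[Piecewise smooth target]\label{ass:pw}
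The measure $\pi$ has density $\rho\mathbf 1_K$, where $K$ is compact and $\rho$ is positive and $C^\infty$ near $K$. Every $x_\circ\in K$ has an open neighborhood $U$ and a $C^\infty$ diffeomorphism $\psi:U\to\psi(U)\subseteq\R^d$ with $\psi(x_\circ)=0$ and $\psi(K\cap U)=\cC\cap\psi(U)$. Here $\cC$ is a finite union of closed convex polyhedral cones with nonempty interior.
\end{assumption}

This class contains smooth domains, their transversal intersections, and all full-dimensional polytopes, with any number of facets meeting at a vertex. Log-concavity of $\rho$ is not required. \emph{Throughout Section~\ref{sec:convex}, Assumption~\ref{ass:pw} holds and $K$ is convex.} We extend $\rho|_K$ to a smooth positive function that is constant outside a compact set.

\paragraph{Charts.}
The cone $\cC$ is a linear image of the tangent cone of $K$ at $x_\circ$, so it is convex. It is also finitely generated. Hence
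\[
\cC=\{w:a_i\cdot w\ge0,\ i\in1{:}J\}
\]
for some $J\ge0$ and unit vectors $a_i$, which may be linearly dependent. After a linear change we have $\psi(x)=x-x_\circ+O(|x-x_\circ|^2)$. Cutting off the remainder outside a small ball makes $\psi$ a diffeomorphism of $\R^d$ with $|\nabla\psi-\Id|\le1/2$. Both $\psi$ and $\chi=\psi^{-1}$ then have bounded derivatives of every positive order. For some $r>0$, the sets $K$ and $\chi(\cC)$ agree in $B(x_\circ,3r)$. We fix finitely many such charts whose balls $B(x_\circ,r)$ cover $K$.

\subsection{Growth analysis of the posterior}

Part (a) below is an elementary case of the concentration of information for log-concave laws \cite{BM}.

\begin{lemma}[Posterior moments]\label{lem:post}
Let $s\ge1$ and $y\in\R^d$. Let $\zeta^*$ be the point of $sK-y$ nearest to the origin, and put $\Xi=(|\zeta|^2-|\zeta^*|^2)/2$.
\begin{enumerate}
\item[(a)] We have $\Xi\ge|\zeta-\zeta^*|^2/2$ and $\E_{s,y}e^{\Xi/2}\le C$. In particular, the central moments of $\zeta$ are bounded uniformly in $s$ and $y$.
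\item[(b)] Every real affine function $\cL$ satisfies $(\E_{s,y}\cL(\zeta)^2)^{1/2}\le C\,\E_{s,y}|\cL(\zeta)|$.
\item[(c)] If $R\ge2$ and $\dist(y,sK)\le R$, then
\[
\E_{s,y}|\zeta|^j\le C_jR^j,\qquad s^dp_s(y)\ge ce^{-R^2},\qquad\Sigma_s(y)\succeq cR^{-2}\Id .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Up to a factor bounded above and below, the posterior law of $\zeta$ is the log-concave law with density proportional to $e^{-\Xi}$ on $sK-y$.

(a) The first inequality is the projection inequality for a convex set. Convexity also gives $\Xi((\zeta+\zeta^*)/2)\le\Xi(\zeta)/2$. Substituting the midpoint yields $\int_{sK-y}e^{-\Xi/2}\le2^d\int_{sK-y}e^{-\Xi}$, which is the second inequality.

(b) A real log-concave random variable $V$ satisfies $\|V\|_2\le C\|V\|_1$ with an absolute constant, by Borell's lemma \cite{Borell}. A bounded change of density only changes the constant.

(c) The moment bound follows from (a) and $|\zeta^*|\le R$. Write $\zeta^*=sx^*-y$. The set $sK-y$ contains $\zeta^*+K-x^*$, on which $\phi\ge ce^{-R^2}$. This proves the density bound.

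For $x'\in K$, the homothety $x\mapsto x+(x'-x)/(sR)$ maps $K$ into itself with Jacobian at least $2^{-d}$. It changes $\zeta$ by $(x'-x)/R$. Choose $C'$ so that $\Omega=\{|\zeta|\le C'R\}$ has posterior probability at least $1/2$. On $\Omega$ the homothety changes $\phi(\zeta)$ by a bounded factor. For a unit vector $e$ and $F=F_s(y)$ we obtain
\[
\E_{s,y}|e\cdot(\zeta-F)|\ge c\,\E_{s,y}\big[\mathbf 1_\Omega\,|e\cdot(\zeta-F+(x'-X)/R)|\big].
\]
Add this inequality for two points $x',x''\in K$ with $e\cdot(x'-x'')\ge c$. The triangle inequality gives $\E_{s,y}|e\cdot(\zeta-F)|\ge c/R$.
\end{proof}

Next we bound derivatives of posterior moments in a norm adapted to the nearby facets. It is analogous to the Dikin norm of interior point methods \cite{NN}. Fix a chart and a noise level $\sigma=1/s$. For a polynomial $P$, put $m_P(w)=\E_{s,s\chi(w)}P(\zeta)$, and write $F(w)=F_s(s\chi(w))$.

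\begin{proposition}[Derivatives in the boundary layer]\label{prop:layer}
Let $R\ge2$ and $0<\sigma\le r/(4R)$. Let $w$ satisfy $\chi(w)\in B(x_\circ,2r)$ and $\dist(\chi(w),K)\le R\sigma$. Let $I\subseteq1{:}J$, and let numbers $\sigma\le\delta_0\le1$ and $\sigma\le\delta_i\le\delta_0$ satisfy
\[
\delta_i=\sigma\quad(i\in I),\qquad a_i\cdot w\ge4R\delta_i\quad(i\in1{:}J\setminus I).
\]
Define
\begin{equation}\label{eq:norm}
\|v\|=\max\Big\{\frac{|v|}{\delta_0},\frac{|a_1\cdot v|}{\delta_1},\dots,\frac{|a_J\cdot v|}{\delta_J}\Big\}.
\end{equation}
Then, for every $P$ and $j\ge0$, with $C$ independent of $R,\sigma,w$ and the $\delta_i$,
\begin{equation}\label{eq:layer1}
|\nabla^jm_P(w)[v_1,\dots,v_j]|\le CR^C\|v_1\|\cdots\|v_j\| .
\end{equation}
If $a_i\cdot v=0$ for all $i\in I$, then
\begin{equation}\label{eq:layer2}
|\nabla F(w)v|\le C\Big(R^3\delta_0+\sum_{i\in1:J\setminus I}\frac{\sigma}{\delta_i}\Big)\|v\| .
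\end{equation}
\end{proposition}

\begin{proof}
We have $m_P=\cN_P/\cN_1$, where
\[
\cN_P(w)=\sigma^{-d}\int_K(P\phi)\Big(\frac{x-\chi(w)}\sigma\Big)\rho(x)\,dx .
\]
At the given point, $\cN_1\ge ce^{-R^2}$ by Lemma~\ref{lem:post}(c). The sets $K$ and $\chi(\cC)$ agree within distance $r$ of $\chi(w)$. Replacing $K$ by $\chi(\cC)$ therefore changes $\nabla^j\cN_P$ by at most
\begin{equation}\label{eq:far}
C\sigma^{-j}e^{-r^2/(4\sigma^2)}\le Ce^{-r^2/(8\sigma^2)}\le Ce^{-2R^2}\le C\cN_1 .
\end{equation}

\emph{Slow and fast variables.} Relabel the facets so that $I=1{:}|I|$ and $\delta_1\le\dots\le\delta_J$. For $0\le i\le J$ let $\cC_i=\{\omega:a_l\cdot\omega\ge0,\ l\le i\}$, and define
\[
\tilde\zeta(w,\omega)=\frac{\chi(w+\sigma\omega)-\chi(w)}\sigma,\qquad
\varkappa(w,\omega)=(P\phi)(\tilde\zeta(w,\omega))\,\tilde\rho(w+\sigma\omega),
\]
\[
\cH_i(w,\xi)=\int_{\cC_i}\varkappa(w,\omega-\xi)\,d\omega,
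\]
where $\tilde\rho=(\rho\circ\chi)|\det\nabla\chi|$. The substitution $x=\chi(\sigma\omega)$ shows that the integral over $\chi(\cC)$ equals $\cH_J(w,w/\sigma)$.

We have $\frac23|\omega|\le|\tilde\zeta|\le2|\omega|$, and all derivatives of $\tilde\zeta$ in $(w,\omega)$ are $O(1+|\omega|)$ uniformly in $\sigma\le1$. Hence $|\nabla^j\varkappa|\le C(1+|\omega|)^{\deg P+2j}\phi(\tilde\zeta)$. Undo the substitution and use Lemma~\ref{lem:post}(c), treating the part outside $K$ as in \eqref{eq:far}. At $\xi=w/\sigma$ this gives
\begin{equation}\label{eq:HA}
|\nabla^j\cH_J|\le CR^{\deg P+2j}\cN_1 .
\end{equation}
Now let $|I|<i\le J$. A point $\omega\in\cC_{i-1}\setminus\cC_J$ has $a_l\cdot\omega<0$ for some $l\ge i$, so $|\omega-\xi|\ge a_l\cdot\xi\ge4R\delta_i/\sigma$. The integral of $(1+|\omega|)^Ce^{-2|\omega|^2/9}$ over $|\omega|\ge\tau$ is $O(e^{-\tau^2/8})$. Thus, for every integer $\nu\ge0$,
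\begin{equation}\label{eq:HB}
|\nabla^j(\cH_J-\cH_{i-1})|\le Ce^{-2(R\delta_i/\sigma)^2}\le C_\nu\,\cN_1\Big(\frac\sigma{R\delta_i}\Big)^\nu .
\end{equation}

\emph{Splitting the directions.} Let $\Pi_i$ be the orthogonal projection onto the span of $a_1,\dots,a_i$, with $\Pi_0=0$. For $i\in1{:}J$, the vector $v^{(i)}=(\Pi_i-\Pi_{i-1})v$ is orthogonal to $a_1,\dots,a_{i-1}$. Since only finitely many families of normals occur,
\[
|v^{(i)}|\le|\Pi_iv|\le C\max_{l\le i}|a_l\cdot v|\le C\delta_i\|v\| .
\]
The function $\cH_{i-1}$ is invariant under translation of $\xi$ along $v^{(i)}$. Likewise $\cH_J$ is invariant along $v-\Pi_Jv$.

Expand the $j$th derivative of $\cH_J(w,w/\sigma)$ by the chain rule, and split every $\xi$-direction in this way. Each $w$-direction has length $|v_l|\le\delta_0\|v_l\|\le\|v_l\|$. Terms without $\xi$-derivatives are covered by \eqref{eq:HA}. In any other term, let $i$ be the largest index that occurs. Every $\xi$-direction in that term has length at most $C(\delta_i/\sigma)\|v_l\|$. If $i\le|I|$, then $\delta_i=\sigma$ and \eqref{eq:HA} applies again. If $i>|I|$, invariance allows us to replace $\cH_J$ by $\cH_J-\cH_{i-1}$. By \eqref{eq:HB} with $\nu=j+1$, the term is then at most
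\begin{equation}\label{eq:inactive}
C\cN_1\,\frac{\sigma}{R\delta_i}\,\|v_1\|\cdots\|v_j\| .
\end{equation}
Altogether $|\nabla^j\cN_P[v_1,\dots,v_j]|\le CR^C\cN_1\prod_l\|v_l\|$, and the quotient rule gives \eqref{eq:layer1}.

In \eqref{eq:layer2} we have $v^{(i)}=0$ for $i\le|I|$. For $\deg P\le1$, the bounds \eqref{eq:far}, \eqref{eq:HA} and \eqref{eq:inactive} give
\[
\frac{|\nabla\cN_P\,v|}{\cN_1}\le C\Big(R^{\deg P+2}\delta_0+\frac1R\sum_{i>|I|}\frac\sigma{\delta_i}\Big)\|v\| .
\]
The quotient rule and $|F|\le CR$ complete the proof.
\end{proof}

\subsection{Proof of the growth condition}

For the importance weights we also need the matrices $A_k(z)=(1+s_k)\nabla M_{s_k}(y_k(z))$.

\begin{theorem}[Derivative growth of the exact flow]\label{thm:growth}
Let $\pi$ satisfy Assumption~\ref{ass:pw} with $K$ convex. There are constants $C_j$ and $C_*$, depending only on $\pi$ and $j$, with the following properties.
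\begin{enumerate}
\item[(a)] For every admissible grid, all $k$, all $j\ge1$ and all $z\in\R^d$,
\[
|\nabla^jx_k(z)|+|\nabla^j(M_{s_k}\circ y_k)(z)|+|\nabla^jA_k(z)|\le C_je^{C_j|z|}.
\]
\item[(b)] On such a grid, $x_k(z)$ lies in the interior of $K$ whenever $s_k\ge\exp(C_*(1+|z|^2))$.
\item[(c)] The terminal map exists everywhere, is $C^\infty$, and satisfies $|\nabla^jT(z)|\le C_je^{C_j|z|}$ for all $j\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend the grid to an infinite admissible grid with $s_k\to\infty$. Fix $z$ and put $R=R_0+|z|$, where $R_0\ge2$ is a large constant depending on $\pi$. The chart, indices and norms chosen below depend on $z$, but they are held fixed when we differentiate. Since $M_s$ takes values in the convex set $K$, \eqref{eq:euler} gives $y_k\in z+s_kK$. Hence
\begin{equation}\label{eq:near}
\dist(y_k,s_kK)\le R\quad\text{for all }k .
\end{equation}

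\emph{Step 1: the initial phase.} Let $k_0$ be the first index with $s_{k_0}\ge R^5$, so that $s_{k_0}\le2R^5+1$. For $j\ge1$ we have $|\nabla^jM_s|\le C_j/(1+s)$. This follows from Lemma~\ref{lem:post}(a) if $s\ge1$, and from boundedness of $K$ if $s\le1$. Admissibility gives
\[
\sum_{k<k_0}\frac{s_{k+1}-s_k}{1+s_k}\le2\log(1+s_{k_0})\le C\log R .
\]
Lemma~\ref{lem:comp} with Euclidean norms yields $|\nabla^jy_k(z)|\le R^{C_j}$ for $k\le k_0$. This proves (a) for these $k$.

\emph{Step 2: localization.} For $k\ge k_0$ put
\[
\sigma_k=1/s_k,\qquad\Delta_k=\sigma_k-\sigma_{k+1},\qquad\theta_k=\Delta_k/\sigma_{k+1}\le2,\qquad\bar x_k=\sigma_ky_k .
\]
Then \eqref{eq:euler} becomes $\bar x_{k+1}=\bar x_k+\Delta_kF_{s_k}(y_k)$. By \eqref{eq:near} and Lemma~\ref{lem:post}(c), $|F_{s_k}(y_k)|\le CR$. The point $\bar x_{k_0}$ is within $R^{-4}$ of $K$, and the rest of the trajectory has length at most $CR^{-4}$. For large $R_0$ there is thus one chart with $\bar x_k\in B(x_\circ,2r)$ and $\sigma_k\le r/(4R)$ for all $k\ge k_0$. In this chart let $w_k=\psi(\bar x_k)$. For a constant $C_0$ independent of $R_0$,
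\begin{equation}\label{eq:move}
|w_{k+1}-w_k|\le C_0R\Delta_k .
\end{equation}

\emph{Step 3: the scaled distance to each facet increases.} Let $\ell_i=a_i\cdot\psi$, and define
\[
\lambda_{i,k}=\frac{\ell_i(\bar x_k)}{\sigma_k},\qquad\cL_{i,k}(\zeta)=\lambda_{i,k}+\nabla\ell_i(\bar x_k)\cdot\zeta,\qquad\beta_{i,k}^2=\Var_{s_k,y_k}\cL_{i,k}(\zeta).
\]
Since $\sigma_k/\sigma_{k+1}=1+\theta_k$ and $\sigma_kR^2\le R^{-3}$, Taylor's formula gives
\[
\lambda_{i,k+1}-\lambda_{i,k}=\theta_k\big(\E_{s_k,y_k}\cL_{i,k}+O(R^{-3})\big).
\]
Every $x\in K$ satisfies $\ell_i(x)\ge-C|x-\bar x_k|^2$. Indeed, $\ell_i\ge0$ on $K\cap B(x_\circ,3r)$, and the other points of $K$ are at distance at least $r$ from $\bar x_k$. Apply this to $X=\bar x_k+\sigma_k\zeta$. Taylor's formula shows that $\cL_{i,k}\ge-C\sigma_k|\zeta|^2$ almost surely. By Lemma~\ref{lem:post}(b) and (c),
\[
\E_{s_k,y_k}\cL_{i,k}\ge\E_{s_k,y_k}|\cL_{i,k}|-CR^{-3}\ge c\beta_{i,k}-CR^{-3},\qquad\beta_{i,k}\ge c/R,
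\]
where the last bound uses $|\nabla\ell_i|\ge1/2$. For large $R_0$ we conclude that
\begin{equation}\label{eq:drift}
\lambda_{i,k+1}-\lambda_{i,k}\ge c\,\theta_k\beta_{i,k}\ge c'\theta_k/R .
\end{equation}

Let $k_i$ be the first $k\ge k_0$ with $\lambda_{i,k}\ge(C_0+4)R$. It is finite because $\sum\theta_k=\infty$. The point of $K$ nearest to $\bar x_{k_0}$ lies in $B(x_\circ,3r)$, so \eqref{eq:near} gives $\lambda_{i,k_0}\ge-3R/2$. If $k_i>k_0$, then $\lambda_{i,k_i}\le CR$ by \eqref{eq:move} and $\theta_k\le2$. Summing \eqref{eq:drift} therefore gives the key bounds
\begin{equation}\label{eq:budget}
\sum_{k_0\le k<k_i}\theta_k\beta_{i,k}\le CR,\qquad\sum_{k_0\le k<k_i}\theta_k\le CR^2 .
\end{equation}
By \eqref{eq:move}, the trajectory does not return to the facet:
\begin{equation}\label{eq:exit}
a_i\cdot w_k\ge4R\sigma_{k_i}\qquad(k\ge k_i).
\end{equation}
The second bound in \eqref{eq:budget} gives $s_{k_i}\le e^{CR^2}$. Once $s_k\ge e^{CR^2}$, with $C$ large, \eqref{eq:exit} shows that $K$ contains a ball of radius $ce^{-CR^2}$ around $\bar x_k$. Since $|x_k-\bar x_k|=(1-t_k)|\bar x_k|\le C\sigma_k$, this proves (b).

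\emph{Step 4: the first derivative of a step.} Put
\[
\delta_0=\sigma_{k_0},\qquad\delta_{i,k}=\sigma_{\min(k,k_i)},\qquad I_k=\{i\in1{:}J:k<k_i\},
\]
and let $\|\cdot\|_k$ be the corresponding norm \eqref{eq:norm}. By \eqref{eq:near} and \eqref{eq:exit}, Proposition~\ref{prop:layer} applies at $w_k$ with $\sigma=\sigma_k$ and $I=I_k$. The step map is $S_k(w)=\psi(\chi(w)+\Delta_kF(w))$. With $\Sigma=\Sigma_{s_k}(y_k)$, which is bounded, we have $\nabla F(w_k)=\sigma_k^{-1}(\Sigma-\Id)\nabla\chi(w_k)$. Also $|\nabla\psi(\bar x_{k+1})-\nabla\psi(\bar x_k)|\le CR\Delta_k$. Therefore
\[
\nabla S_k(w_k)v=v+\Delta_k\nabla\psi(\bar x_k)\nabla F(w_k)v+O(R\Delta_k|v|).
\]
Let $\|v\|_k\le1$, so that $|v|\le\delta_0\le R^{-5}$. Write $v=v'+v''$, where $v'$ is the orthogonal projection onto the span of $\{a_i:i\in I_k\}$. Then $|v'|\le C\sigma_k$ and $\|v''\|_k\le C$. Applying \eqref{eq:layer2} to $v''$ gives
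\begin{equation}\label{eq:lin}
\nabla S_kv=v+\frac{\Delta_k}{\sigma_k}\big(\nabla\psi\,\Sigma\,\nabla\chi\,v'-v'\big)+O(\Delta_k\eta_k),\qquad\eta_k=R^{-2}+\sum_{i\notin I_k}\frac{\sigma_k}{\delta_{i,k}}\le C .
\end{equation}
In particular $|\nabla S_kv-v|\le C\Delta_k$. This controls the entries of \eqref{eq:norm} whose weights do not change from $k$ to $k+1$, namely the first entry and those with $i\notin I_k$.

For $i\in I_k$ the weight changes from $\sigma_k$ to $\sigma_{k+1}$. Here $a_i\cdot v'=a_i\cdot v$, and the Cauchy--Schwarz inequality gives
\[
|a_i\cdot\nabla\psi\,\Sigma\,\nabla\chi\,v'|=|\nabla\ell_i\cdot\Sigma\,\nabla\chi\,v'|\le C\beta_{i,k}\sigma_k .
\]
Since $1-\Delta_k/\sigma_k=\sigma_{k+1}/\sigma_k$, the contraction in \eqref{eq:lin} exactly compensates the change of weight:
\[
\frac{|a_i\cdot\nabla S_kv|}{\sigma_{k+1}}\le1+C\theta_k(\beta_{i,k}+\eta_k).
\]
Now use $\theta_k\sigma_k\le3\Delta_k$ and $R^{-2}\le C\beta_{i,k}$. We obtain $\|\nabla S_kv\|_{k+1}\le1+\epsilon_k$, where
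\[
\epsilon_k=C\Big(\frac{\Delta_k}{\sigma_{k_0}}+\sum_{i\notin I_k}\frac{\Delta_k}{\sigma_{k_i}}+\sum_{i\in I_k}\theta_k\beta_{i,k}\Big).
\]
Because $\sum_{k\ge l}\Delta_k=\sigma_l$, the first bound in \eqref{eq:budget} gives $\sum_k\epsilon_k\le CR$.

\emph{Step 5: higher derivatives.} Write
\[
S_k(w)=w+\Delta_k\int_0^1\nabla\psi\big(\chi(w)+\tau\Delta_kF(w)\big)F(w)\,d\tau .
\]
For $l\ge2$, \eqref{eq:layer1} and $|v|\le\|v\|_k$ give $|\nabla^lS_k(w_k)[v_1,\dots,v_l]|\le CR^C\Delta_k\|v_1\|_k\cdots\|v_l\|_k$. Passing to the norm $\|\cdot\|_{k+1}$ costs a factor of at most $1/\delta_0+\sum_i1/\delta_{i,k+1}$. By \eqref{eq:budget},
\[
\sum_{k\ge k_0}\Delta_k\Big(\frac1{\delta_0}+\sum_i\frac1{\delta_{i,k+1}}\Big)\le1+\sum_i\Big(1+\sum_{k_0\le k<k_i}\theta_k\Big)\le CR^2 .
\]
Finally $\|\cdot\|_{k_0}=s_{k_0}|\cdot|$, so Step~1 bounds the derivatives of $w_{k_0}$ by a power of $R$. Lemma~\ref{lem:comp} applies with $\Lambda=e^{CR}$ and gives $\|\nabla^jw_k(z)\|_k\le e^{C_jR}$ for all $k\ge k_0$. We have
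\[
x_k=t_k\chi(w_k),\qquad M_{s_k}(y_k)=\chi(w_k)+\sigma_kF(w_k),\qquad A_k=\Sigma_{s_k}(s_k\chi(w_k))/t_k .
\]
Part (a) now follows from \eqref{eq:layer1} and the chain rule.

\emph{Step 6: the terminal map.} For fixed $t<1$, the Euler maps converge locally uniformly to $\Psi(\cdot,t)$ as the mesh tends to zero. The bound \eqref{eq:near} passes to the limit, so \eqref{eq:speed} gives $|\partial_s(Y_s/s)|\le CRs^{-2}$ for $s\ge1$. Hence $\Psi(\cdot,t)\to T$ locally uniformly. By the Arzel\`a--Ascoli theorem, the bounds in (a) survive both limits. This proves (c).
\end{proof}

\subsection{Convergence analysis of the FM-QMC and FM-ISQMC estimators}

\begin{theorem}[Convergence rate of FM-QMC]\label{thm:qmc}
Let $\pi$ satisfy Assumption~\ref{ass:pw} with $K$ convex. Let $Q:\R^d\to\R^D$ be a linear isometry, possibly the identity, and let $f\in C^D(\R^D)$. Then $f\circ T^Q\circ G$ satisfies the boundary growth condition. The estimator \eqref{eq:fmqmc} for the target $Q_\#\pi$ has RMSE at most
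\[
Cn^{-1}e^{C\sqrt{\log n}}=O(n^{-1+\varepsilon})\quad\text{for every }\varepsilon>0.
\]
If $T$ is replaced by the Euler output $M_{s_N}\circ y_N$, the same bound holds for the standard deviation, uniformly over admissible grids.
\end{theorem}

\begin{proof}
In both cases the integrand $H$ on $\R^D$ is bounded. By \eqref{eq:embed} and Theorem~\ref{thm:growth}, $|\nabla^jH|\le Ce^{C|z|}$ for $j\le D$. This gives \eqref{eq:owen} by \eqref{eq:mills}. Apply Proposition~\ref{prop:trunc} with $R=4\sqrt{\log n}$, using $\gamma(|z|>R)\le Ce^{-R^2/4}=Cn^{-4}$.
\end{proof}

The unweighted Euler estimator is biased. Importance weights remove the bias, but they introduce a jump along $x_N^{-1}(\partial K)$. Theorem~\ref{thm:growth}(b) shows that the singular field moves this jump far into the Gaussian tail. It remains to control the size of the weights.

\begin{proposition}[Growth of the weights]\label{prop:weights}
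Let $\pi$ satisfy Assumption~\ref{ass:pw} with $K$ convex. There is $h_0\in(0,1]$ such that the following holds for $0<h\le h_0$. On the admissible grid $t_k=1-(1+h)^{-k}$, for every $N$ with $s_N\ge1$ and every $z$,
\[
W(z)\le C\exp\big(Ch|z|^2+Ch^2N\big).
\]
\end{proposition}

\begin{proof}
Here $s_{k+1}-s_k=h(1+s_k)$. Since $p_0=\phi$,
\[
W=\frac{\pi(x_N)}{(1+s_N)^dp_{s_N}(y_N)}\prod_{k<N}W_k,\qquad W_k=\frac{p_{s_{k+1}}(y_{k+1})}{p_{s_k}(y_k)}\det(\Id+hA_k).
\]
The prefactor vanishes unless $x_N\in K$. In that case $\dist(y_N,s_NK)\le|x_N|\le C$, so the prefactor is bounded by Lemma~\ref{lem:post}(c).

Fix $k$, write $s=s_k$, $y=y_k$, $M=M_s(y)$, and put $U=(1+s)\,\zeta\cdot(X-M)$. From $s_{k+1}X-y_{k+1}=\zeta+h(1+s)(X-M)$ we get $p_{s_{k+1}}(y_{k+1})/p_s(y)\le\E_{s,y}e^{-hU}$. Also $\E_{s,y}U=\operatorname{tr}A_k$, and $\det(\Id+hA_k)\le e^{h\operatorname{tr}A_k}$. Therefore
\[
W_k\le\E_{s,y}\exp\big(-h(U-\E_{s,y}U)\big).
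\]
If $s<1$, then $|U|\le C(1+|z|)$, and Hoeffding's lemma gives $W_k\le\exp(Ch^2(1+|z|^2))$. There are at most $C/h$ such steps. If $s\ge1$, then with $F=F_s(y)$,
\[
t_kU=\zeta\cdot(\zeta-F)=\Xi+\tfrac12|\zeta-F|^2+\text{const},\qquad t_k\ge\tfrac12 .
\]
Lemma~\ref{lem:post}(a) gives $|\zeta-F|^2\le4\Xi+C$, and hence $|U-\E_{s,y}U|\le C(1+\Xi)$. Use $e^u\le1+u+u^2e^{|u|}$ and $\E_{s,y}e^{\Xi/2}\le C$. For small $h_0$ this yields $W_k\le1+Ch^2$. Multiplying the bounds proves the claim.
\end{proof}

\begin{theorem}[Convergence rate of FM-ISQMC]\label{thm:is}
Let $\pi$ satisfy Assumption~\ref{ass:pw} with $K$ convex, and let $f\in C^d(\R^d)$. There are constants $h_0,C^*,C>0$ such that the following holds for $0<h\le h_0$. With the grid $t_k=1-(1+h)^{-k}$ and $N=\lceil C^*h^{-1}\log n\rceil$ steps, the estimator \eqref{eq:is} is unbiased and has RMSE at most
\[
Cn^{-1+Ch}e^{C\sqrt{\log n}} .
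\]
In particular, for each fixed $\varepsilon>0$, RMSE $O(n^{-1+\varepsilon})$ is attained with $O(n\log n)$ evaluations of the exact field and its Jacobian.
\end{theorem}

\begin{proof}
Let $R=4\sqrt{\log n}$ and $H=W\cdot f\circ x_N$. We have $\log(1+s_N)\ge\frac12C^*\log n$. For large $C^*$, Theorem~\ref{thm:growth}(b) places $x_N(z)$ in the interior of $K$ whenever $|z|\le2R$. On this ball
\[
\log W=\log\rho(x_N)+\sum_{k<N}\log\det(\Id+hA_k)+\tfrac12|z|^2+\text{const}.
\]
At positive semidefinite matrices, the derivatives of $A\mapsto\log\det(\Id+hA)$ of positive order are $O(h)$. Since $hN\le C\log n$, Theorem~\ref{thm:growth}(a) bounds the derivatives of $\log W$ of orders $1$ to $d$ by $Ce^{CR}$. Proposition~\ref{prop:weights} gives $W\le Cn^{Ch}$ on the ball. Hence $|\nabla^jH|\le Cn^{Ch}e^{CR}$ there for $j\le d$.

Decreasing $h_0$ if necessary, we also have $H^2\le Cn^{Ch}e^{|z|^2/8}$ everywhere. Thus $\int_{|z|>R}H^2d\gamma\le Cn^{Ch}e^{-R^2/4}=Cn^{Ch-4}$. Proposition~\ref{prop:trunc} completes the proof.
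\end{proof}

\section{Lower bounds for nonconvex supports}\label{sec:nonconvex}

In this section $\pi$ is an arbitrary probability measure with compact support $K$, unless stated otherwise. We write $d_K=\dist(\cdot,K)$. The idea is that the last part of the flow sends almost every point to a nearly closest point of $K$. For a nonconvex set this cannot be done continuously.

\subsection{Approximation of the terminal map}

The next lemma adapts the classical fixed point proof that Chebyshev sets are convex; see \cite{Borwein}.

\begin{lemma}\label{lem:brouwer}
If $K$ is not convex, there are a closed ball $B$ and $\varepsilon\in(0,1/6)$ such that no continuous $g:B\to\R^d$ satisfies
\begin{equation}\label{eq:select}
d_K(g(x))\le6\varepsilon\quad\text{and}\quad|x-g(x)|\le d_K(x)+6\varepsilon
\end{equation}
at every $x\in B$.
\end{lemma}

\begin{proof}
Take a convex combination $x^0=\sum_ic_ix^i\notin K$ of points $x^i\in K$. Put $\lambda=(\diam K/d_K(x^0))^2$, and let $B$ have center $x^0$ and radius $\lambda(1+\diam K)$. Suppose that such a map $g$ exists for every $\varepsilon\in(0,1/6)$. Then $x\mapsto x^0+\lambda(x^0-g(x))$ maps $B$ into itself, so it has a fixed point by Brouwer's theorem. Letting $\varepsilon\to0$ along a subsequence, we find $x\in B$ and $x^*\in K$ with $|x-x^*|=d_K(x)$ and $x-x^0=\lambda(x^0-x^*)$. Hence
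\[
(1+\lambda)^2|x^0-x^*|^2=|x-x^*|^2\le\sum_ic_i|x-x^i|^2\le\lambda^2|x^0-x^*|^2+(\diam K)^2 .
\]
This gives $(1+2\lambda)d_K(x^0)^2\le(\diam K)^2$, contrary to the choice of $\lambda$.
\end{proof}

\begin{proposition}[Obstruction to Lipschitz approximation]\label{prop:approx}
If $K$ is not convex, there are $c,\alpha>0$, depending only on $\pi$, such that every $\Lambda$-Lipschitz map $g:\R^d\to\R^d$ with $\Lambda\ge2$ satisfies
\[
\mathcal E(g):=\int|T(z)-g(z)|^2e^{-2|z|^2}dz\ge c\Lambda^{-\alpha}.
\]
\end{proposition}

\begin{proof}
Take $B$ and $\varepsilon$ from Lemma~\ref{lem:brouwer}, and let $B'$ be the $1$-neighborhood of $B$. Let $s\ge1$. By \eqref{eq:speed},
\[
sT-Y_s=\int_s^\infty F_u(Y_u)\,\frac{s\,du}{u^2}.
\]
The measure $s\,du/u^2$ has mass one, and each $-F_u(Y_u)$ has the law of a conditional expectation of $Z$. Two applications of Jensen's inequality give, for $0<a<1$,
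\begin{equation}\label{eq:jensen}
\int\exp\Big(\frac a2|sT-Y_s|^2\Big)d\gamma\le\E e^{a|Z|^2/2}=(1-a)^{-d/2}.
\end{equation}
Change variables to $x=Y_s(z)/s$. The inverse map $z_s(x)=Y_s^{-1}(sx)$ is $s$-Lipschitz. Since $|Y_s(z)-z|\le Cs$, it satisfies $|z_s|\le Cs$ on $B'$. By compactness, $\inf_{x^*\in K}\pi(B(x^*,\varepsilon))>0$. The density of $x$ under $\gamma$ is therefore bounded below:
\begin{equation}\label{eq:dens}
s^dp_s(sx)\ge c\exp\big(-\tfrac12s^2(d_K(x)+\varepsilon)^2\big).
\end{equation}

Consider the sets
\[
\Omega_1=\{x\in B':|T(z_s(x))-x|>d_K(x)+2\varepsilon\},\qquad\Omega_2=\{x\in B':|(T-g)(z_s(x))|>\varepsilon\}.
\]
Add to $\Omega_1$ the null set on which $T\circ z_s$ is undefined or lies outside $K$. Choose $a<1$ such that $a(d_K+2\varepsilon)^2-(d_K+\varepsilon)^2\ge2\varepsilon^2$ on $B'$. Then \eqref{eq:jensen} and \eqref{eq:dens} bound the Lebesgue measure of $\Omega_1$ by $Ce^{-\varepsilon^2s^2}$. On $B'$, \eqref{eq:dens} and $|z_s|\le Cs$ also give $e^{-2|z|^2}dz\ge ce^{-Cs^2}dx$. Hence $\Omega_2$ has measure at most $Ce^{Cs^2}\mathcal E(g)$.

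By Lemma~\ref{lem:brouwer}, the $s\Lambda$-Lipschitz map $\tilde g=g\circ z_s$ violates \eqref{eq:select} at some $x\in B$. Suppose that a point $x'\notin\Omega_1\cup\Omega_2$ lies within $\varepsilon/(s\Lambda)$ of $x$. Then $|\tilde g(x)-T(z_s(x'))|\le2\varepsilon$. It follows that $d_K(\tilde g(x))\le2\varepsilon$ and $|x-\tilde g(x)|\le d_K(x')+5\varepsilon\le d_K(x)+6\varepsilon$, a contradiction. So $\Omega_1\cup\Omega_2$ contains a ball of radius $\varepsilon/(s\Lambda)$, and
\[
c(s\Lambda)^{-d}\le Ce^{-\varepsilon^2s^2}+Ce^{Cs^2}\mathcal E(g).
\]
Take $s^2=C'\log\Lambda$, with $C'$ so large that the first term on the right is at most half of the left side for all $\Lambda\ge2$. The claim follows.
\end{proof}

\subsection{Loss of the convergence rate}

The growth condition is only sufficient, so its failure alone does not bound the error from below. To obtain such a bound we use the isometry that replicates the coordinates,
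\[
Q_rx=(2r)^{-1/2}(x,\dots,x)\in\R^D,\qquad D=2rd,\quad r\in\mathbb N.
\]

\begin{theorem}[Lower bound for FM-QMC]\label{thm:lower}
Let $\pi$ be any probability measure on $\R^d$ with compact nonconvex support.
\begin{enumerate}
\item[(a)] Some coordinate of $T\circ G$ violates the boundary growth condition, even after modification on a null set.
\item[(b)] There is $A<\infty$, depending only on $\pi$, with the following property. For each $D=2rd$ there is $c_D>0$ such that, for all $m\ge1$ and all scrambled $(0,m,D)$-nets in base $b$, the FM-QMC estimator $\hat\mu_n$ of the mean vector $\mu$ of $(Q_r)_\#\pi$ satisfies
\[
\big(\E|\hat\mu_n-\mu|^2\big)^{1/2}\ge c_D\,n^{-1/2-A/D}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Otherwise, by \eqref{eq:mills}, a bounded version of $T$ satisfies $|\nabla T|\le C_Be^{B|z|^2}$ for every $B>0$. Let $g$ be $T$ composed with the projection onto $\{|z|\le R\}$. Then $g$ is $C_Be^{BR^2}$-Lipschitz and $\mathcal E(g)\le Ce^{-R^2}$. For $B<1/\alpha$ and large $R$ this contradicts Proposition~\ref{prop:approx}.

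(b) Split $u\in(0,1)^D$ into $2r$ blocks $u^{(j)}\in(0,1)^d$, and put $Z_j=G(u^{(j)})$. By \eqref{eq:embed}, the mean square error equals that for the $\R^d$-valued integrand
\[
H(u)=T(V),\qquad V=(2r)^{-1/2}(Z_1+\dots+Z_{2r}).
\]
Let $\ell=\lceil m/r\rceil$, and let $E^{(j)}$ average the $j$th block over $b$-adic cubes of side $b^{-\ell}$. The operator $\prod_{j\le r}(\Id-E^{(j)})$ keeps a component $H_{\fu,\kappa}$ if each of the first $r$ blocks contains an index $i\in\fu$ with $\kappa_i\ge\ell$. It annihilates all other components. Those kept have $|\kappa|\ge r\ell\ge m$. Applying \eqref{eq:gain} to each coordinate of $H$ gives
\[
n\,\E|\hat\mu_n-\mu|^2\ge\Big\|\prod_{j\le r}(\Id-E^{(j)})H\Big\|_2^2 .
\]

Let $u$ be uniform. For each $j\le r$, independently resample $u^{(j)}$ within its cube, and call the resulting Gaussian vector $Z_j'$. Put $\eta_j=(2r)^{-1/2}(Z_j'-Z_j)$ and $\Delta_\eta T=T-T(\cdot+\eta)$. A variance is half the mean square difference of two independent copies. Using this conditionally on the cubes, one block at a time, we get
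\[
\Big\|\prod_{j\le r}(\Id-E^{(j)})H\Big\|_2^2=2^{-r}\,\E|\Delta_{\eta_1}\cdots\Delta_{\eta_r}T(V)|^2 .
\]

Let $\varrho=(2r)^{-1/2}b^{-\ell}$. We claim that $(V,\eta_1,\dots,\eta_r)$ has density at least $c\varrho^{-rd}e^{-2|v|^2}$ on $\R^d\times[-\varrho,\varrho]^{rd}$. In one scalar coordinate, the pair $(Z,Z'-Z)$ has density $b^\ell\phi(z)\phi(z+e)$ whenever $z$ and $z+e$ lie in the same quantile cell. There are fewer than $b^\ell$ cell endpoints. For $|e|\le b^{-\ell}$, the set of such $z\in[-1,1]$ therefore has length at least $1$, and the density is at least $cb^\ell$ there. Given the first $r$ blocks and their copies, $V$ is Gaussian with covariance $\Id/2$. Its mean is bounded when those blocks lie in $[-1,1]^d$, so its density is then at least $ce^{-2|v|^2}$. This proves the claim.

Let $\mathcal A$ denote averaging over translations in $[-\varrho,\varrho]^d$. The claim and Jensen's inequality in $\eta_1,\dots,\eta_r$ give
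\[
n\,\E|\hat\mu_n-\mu|^2\ge c\int|(\Id-\mathcal A)^rT(v)|^2e^{-2|v|^2}dv=c\,\mathcal E(g),\qquad g=\mathcal A\sum_{j=0}^{r-1}(\Id-\mathcal A)^jT .
\]
Since $T$ is essentially bounded, $g$ is $C/\varrho$-Lipschitz. Proposition~\ref{prop:approx} gives $\mathcal E(g)\ge c\varrho^\alpha\ge cn^{-\alpha/r}$. The constants $c,C$ depend on $r$, but $\alpha$ does not. This proves (b) with $A=\alpha d$.
\end{proof}

\begin{remark}
The loss is not caused by the embedded support being lower-dimensional. Convex supports keep the full rate under the same embedding, by Theorem~\ref{thm:qmc}. Also, (b) remains true if we add to $Q_rX$ an independent vector that is uniform on a cube in the orthogonal complement of the range of $Q_r$. The posterior then factorizes, so the component of the terminal map in the range of $Q_r$ is unchanged.
\end{remark}

\begin{corollary}[Convexity dichotomy]\label{cor:main}
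Let $\pi$ satisfy Assumption~\ref{ass:pw}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The support $K$ is convex.
\item[(ii)] For every smooth $f$, the integrand $f\circ T\circ G$ satisfies the boundary growth condition.
\item[(iii)] For every linear isometric embedding of $\pi$, every smooth integrand and every sequence of scrambled nets with fixed $b,q$, FM-QMC has RMSE $O(n^{-1+\varepsilon})$ for all $\varepsilon>0$.
\item[(iv)] There is one exponent $\beta>1/2$ such that FM-QMC has RMSE $O(n^{-\beta})$ in all the cases listed in (iii).
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:qmc} shows that (i) implies (ii) and (iii), and (iii) implies (iv). If $K$ is not convex, Theorem~\ref{thm:lower}(a) contradicts (ii). Theorem~\ref{thm:lower}(b), applied to Faure nets with $A/D<\beta-1/2$, contradicts (iv) for at least one coordinate function.
\end{proof}

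\section{Conclusions}\label{sec:concl}

For smooth positive densities on compact piecewise smooth domains, exact flow matching from a Gaussian source keeps the near-$1/n$ rate in every ambient dimension if and only if the domain is convex. In the convex case the singularity of the field is useful, because it moves facets, edges and corners into the Gaussian tail. The derivative bounds do not depend on the number of Euler steps, and logarithmically many steps suffice for an unbiased estimator. For any compact nonconvex support, no fixed gain over the Monte Carlo exponent holds in all ambient dimensions.

These results have limits. They describe the exact field, which is usually not available in closed form, and we have not determined how accurately a network must approximate it to inherit the bounds. The constants depend on the dimension and on the angles between facets. The upper bounds do not cover arbitrary convex bodies, unbounded domains or the logistic source of \cite{ZengChen}. The error lower bound is proved for the unweighted estimator and for nets with quality parameter zero. Extending it to Sobol' nets remains open.

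\end{document}
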